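# Near-Optimal Average Age of Information in FCFS Edge Computing Networks of Any Depth with Identically Distributed Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In edge computing, a status update becomes useful only after several transmission and computing stages. We minimize the weighted average Age of Information (AoI) of $M$ generate-at-will sources that share a lossless, non-preemptive, first-come-first-served (FCFS) network. The network may have any number of stages, with forks, joins and finite buffers, and the controller observes all service completions. Service times are i.i.d. across updates, do not depend on the source, and have finite second moments. Let $\Lambda$ be the ratio of the largest weight to the mean weight. We construct a policy within a factor $1+\varepsilon$ of the best causal policy. Each decision takes $\exp((\Lambda/\varepsilon)^{O(1)})$ simulations of the network from its current state. For given $\Lambda$, this number does not depend on the number of stages, the number of sources, or the distributions. For bounded $\Lambda$ and independent, finitely supported service times, this gives an efficient randomized polynomial-time approximation scheme. If service times may depend on the source, we show that the minimum average AoI and the minimum peak AoI are both NP-hard to approximate within any constant, even on a line with deterministic times and equal weights.

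**Index Terms.** Age of information, multi-source, multi-hop, mobile edge computing, approximation scheme.

## I. Introduction

Age of Information measures how old the newest information at a monitor is [1]. In mobile edge computing, an update must be transmitted and then processed. Sending it while its predecessor is still being processed raises the update rate, but risks making it stale in a queue.

Zhu and Gong [2] study this trade-off for several sources, one channel and one server. They work with peak AoI, noting that only heuristics are available for the average AoI. They also point to two extensions: multi-hop systems such as partial offloading, and sources with different service distributions.

The obstacle to optimizing average AoI is the size of the state. A decision may depend on every source's age, every queued packet's time stamp, and the elapsed service time at every stage. A grid on this state space grows exponentially with both the number of sources and the number of stages. We show that neither exponential dependence is necessary when all sources have the same service law and no weight is far above the mean.

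### A. Main Results

The first three results concern the lossless FCFS networks of Section II, with source-independent service times, finite second moments and instantaneous feedback.

- Up to a factor $O(\Lambda)$, the minimum average AoI equals the root mean square time needed to pass $M$ packets through the empty network (Theorem 1).
- Packet-by-packet control is unnecessary. A near-optimal policy repeats a frame with $(\Lambda/\varepsilon)^{O(1)}$ decision epochs. At each epoch it either waits or releases one block of updates (Theorem 2).
- Given two scalar constants of the network, a $(1+\varepsilon)$-optimal policy can be run with $\exp((\Lambda/\varepsilon)^{O(1)})$ simulations per decision (Theorem 3 and Corollary 1). This is our main result. It covers the non-preemptive system of [2] and its multi-hop and fork–join extensions.
- With source-dependent service times and unbounded depth, no polynomial-time algorithm approximates the optimal average or peak AoI within a constant unless P = NP (Theorem 4).

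The dependence on $\Lambda/\varepsilon$ is very large. Theorem 3 is a complexity result, and we do not claim that its constants are practical.

### B. Related Work

**Sampling and Scheduling:** Sun et al. [3] found the optimal sampler for one source and one server. For equally weighted sources on one server, Bedewy et al. [4] proved that maximum-age-first scheduling is optimal and obtained the sampler by dynamic programming. The works closest to ours are [2] and its single-source predecessor [5], which treat peak AoI on two stages.

**Multi-Hop Networks:** Age-optimal packet management for one flow with exponential links is studied in [6]. The protocol of [7] controls the update rate over an Internet path. Here the network's discipline is fixed, and we compare with all causal scheduler–sampler pairs.

**Approximation Schemes:** Grouping sources by weight and serving each group cyclically is an idea from data broadcast [8]. Our planner is the sparse sampling method of Kearns, Mansour and Ng [9]. Its cost is independent of the number of states but exponential in the number of decisions. The new step is to bound the numbers of decisions and actions independently of the network.

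**Hardness:** Exact age minimization is NP-hard in other models [10]. A line with source-dependent times is a permutation flow shop. Nagarajan and Sviridenko [11] approximate its makespan within a square-root factor using monotone subsequences, which also drive our reduction. For flow shops that allow overtaking, see [12]. We use the 2-to-1 Games Theorem [13], [14] and adapt the long-code test of [15].

## II. System Model and Problem Formulation

### A. System Model

There are $M$ sources and $H$ stages. Packet $i$ is sampled from source $m_i$ and released at time $s_i$, where $0\le s_1\le s_2\le\cdots$. It needs time $S_{i,h}>0$ at stage $h$. The vectors $S_i=(S_{i,1},\dots,S_{i,H})$ are i.i.d. with finite second moments, and their law does not depend on the source. Entries of one vector may be dependent.

The network is a finite set $\mathcal E$ of constraints $(h',h,k)$, with integers $k\ge0$. Such a constraint says that packet $i$ cannot start stage $h$ before packet $i-k$ finishes stage $h'$. The set contains $(h,h,1)$ for every $h$, and the constraints with $k=0$ are acyclic. Start, end and delivery times are

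$$a_{i,h}=\max\Big\{s_i,\max_{(h',h,k)\in\mathcal E,\ k<i}e_{i-k,h'}\Big\},\qquad e_{i,h}=a_{i,h}+S_{i,h},\qquad r_i=\max_h e_{i,h}. \tag{1}$$

This is a standard max-plus model [16]. Constraints with $k=0$ describe lines, forks and joins. Those with $k>0$ describe FCFS service and finite buffers.

**Remark 1.** The non-preemptive system of [2] has $H=2$ and the additional constraints $(1,2,0)$ and $(2,1,2)$. There, a packet is sampled only when it can enter the channel. Postponing each sample until that moment leaves all services unchanged and cannot increase the age. Thus the two formulations have the same optimum.

### B. Problem Formulation

A causal policy chooses release times and sources using private randomness and the service starts and completions observed so far. It releases finitely many packets in any bounded interval. In particular, $(s_{i+1},m_{i+1})$ is determined by $S_1,\dots,S_i$ and the private randomness.

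The network starts empty. With positive weights summing to one, the ages are

$$\Delta_m(t)=t-\max\big(\{0\}\cup\{s_i:m_i=m,\ r_i\le t\}\big),\qquad \Delta(t)=\sum_m w_m\Delta_m(t).$$

The objective is

$$\bar\Delta_d=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\Delta(t)\,dt,\qquad \Delta^*=\inf_{d\text{ causal}}\bar\Delta_d .$$

Put $\Lambda=M\max_m w_m$. Equal weights give $\Lambda=1$, and always $\Lambda\le M$. All constants hidden in $O(\cdot)$ in Sections III and IV are absolute.

### C. Definitions and Basic Properties

The *passage time* $G(j,i)$ is the time needed to deliver packets $j,\dots,i$ when they are released together into an empty network. Write

$$G_n=G(1,n),\qquad \sigma=\big(\mathbb E G_M^2\big)^{1/2}.$$

By (1), $G(j,i)$ is the largest total service time along a path of constraints among these packets. Packet indices do not decrease along a path, so

$$r_i=\max_{j\le i}\{s_j+G(j,i)\},\qquad G(j,i)\le G(j,l)+G(l+1,i). \tag{2}$$

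Induction in (1) gives three further properties.

- Packets are delivered in order.
- Delaying each release by at most $y$ delays each service start by at most $y$.
- Deleting packets delays no service of the remaining packets.

We will often let a controller run another policy on a *virtual* copy of the network.

**Lemma 1.** Suppose that each virtual packet either has a service vector known to the controller, or shares its vector with a real packet. Suppose also that every shared service starts at most $y$ later in the real network than in the virtual one. Then the real history up to time $t$ determines the virtual history up to time $t-y$.

*Proof.* Reconstruct the virtual events in order. Consider a shared service that starts at virtual time $a\le t-y$. By real time $t$, it has either ended or run for at least $t-y-a$. The controller therefore knows whether it ends by virtual time $t-y$, and if so, when. ∎

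## III. Near-Optimal Scheduler and Sampler

We first identify the scale of the optimum. We then reduce the problem to one frame, and restrict the decisions within that frame.

**Theorem 1.** For every network of Section II,

$$\frac{\sigma}{10^3\Lambda}\le\Delta^*\le3\sigma .$$

*Proof.* See Appendix B. ∎

### A. Reduction to One Frame

**Definition 1 (Frame Policy).** A frame policy with horizon $\tau$ is a causal policy that starts with an empty network and zero ages, and releases packets only in $[0,\tau)$. Its length $\ell$ is the larger of $\tau$ and its last delivery time. Its cost is $A=\int_0^\ell\Delta(t)\,dt$.

The weighted age starts at zero and grows at rate at most one. After time $\tau$, it is at least $t-\tau$. Hence

$$\Delta(t)^2\le2\int_0^t\Delta(y)\,dy,\qquad \frac{(\ell-\tau)^2}{2}\le A\le\frac{\ell^2}{2}. \tag{3}$$

**Lemma 2.** Let $\Delta^*<\lambda\le\tau$. There is a frame policy with horizon $\tau$ that releases at most $M(\tau^2/\lambda^2+1)$ packets and satisfies

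$$\mathbb EA\le\lambda\tau\big(1+12\sqrt{\lambda/\tau}\big).$$

*Proof.* See Appendix A. ∎

In the other direction, frames can be joined by *sweeps*. A sweep samples all $M$ sources at once and waits until all these packets are delivered.

**Lemma 3.** Suppose $\sigma\le1$, and let a frame policy have horizon $\tau$ and expected cost $v$. Alternating sweeps with independent runs of this policy gives average AoI at most $(v+2\sqrt{2v}+3/2)/\tau$.

*Proof.* Let $X_n$ be the duration of sweep $n$, and let $A_n$ be the cost of the following frame. In that frame, let $y_m$ be the first delivery time of source $m$, capped at the frame's length. The true age of $m$ exceeds its frame age by $X_n$ until $y_m$, and equals it afterwards. Since $A_n\ge\sum_m w_my_m^2/2$, the extra area is at most $X_n\sqrt{2A_n}$.

By (3), the true weighted age at the end of the frame is at most $\sqrt{2A_n}+X_n$. The next sweep therefore adds area at most

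$$X_{n+1}\big(\sqrt{2A_n}+X_n\big)+X_{n+1}^2/2.$$

Take expectations using $\mathbb EX_n^2\le1$. At most $T/\tau+1$ frames start before time $T$, which gives the bound. ∎

### B. Block Scheduler and Sampler

Choose a number $u\in[\sigma,2\sigma]$ as the unit of time. Then $1/2\le\sigma\le1$ and $\Delta^*\le3$. For an integer $\tau\ge4$, define

$$J=\lceil\Lambda\tau^2\rceil,\quad b=\Big\lceil\frac{M}{\Lambda J^2\tau^2}\Big\rceil,\quad K=\big\lceil(\tau^3+1)\Lambda J^2\tau^2\big\rceil,\quad \gamma=\frac1{K\tau},\quad D=\frac{\tau+1}{\gamma}. \tag{4}$$

Assign source $m$ to class $\lceil w_mM\tau^2\rceil\in\{1,\dots,J\}$. Fix a cyclic order and a starting source in each nonempty class.

**Definition 2 (Block Policy).** A block policy is a frame policy with horizon $\tau+1$ that acts only at the $D$ epochs $0,\gamma,\dots,(D-1)\gamma$. At each epoch it either waits or selects a nonempty class. In the latter case it releases $b$ packets, continuing along the cyclic order of that class.

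**Theorem 2.** The infimum $V$ of the expected costs of block policies satisfies

$$|V-\tau\Delta^*|=O(\sqrt\tau).$$

*Proof.* See Appendix C. ∎

Rounding every release up to a time grid would not prove this theorem. A late release delays the feedback needed for the next decision, so the errors could accumulate over all packets. We instead release a whole block when the reference policy releases its *first* packet. The controller then obtains the feedback early, and an error is incurred only once per block.

## IV. Computing the Policy

We assume access to a *conditional sampler*. It draws a service vector given the values of its completed services and the elapsed times of those in progress. For independent stages, it only has to sample each stage's law, possibly conditioned on exceeding a given value.

Given the history, the vectors of different packets are independent, each conditioned on its own observations. The sampler and (1) therefore let us simulate the history up to the next epoch. Any drawn values not yet observed at that epoch are discarded.

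### A. Problem Reformulation

A rare, very long service can dominate the expected cost and still be missed by every simulation. We replace its effect by a fixed price per block. Set

$$B=2D(\tau+1+D),\qquad p=\tfrac12\,\mathbb E\big[G_b^2\,\mathbf 1_{G_b>B}\big],$$

and choose $\hat p\in[0,1]$ with $|\hat p-p|\le1/D$. Call a block *long* if its own passage time exceeds $B$. If $n$ blocks are released in a frame, define

$$\hat A=A\,\mathbf 1_{\text{no released block is long}}+\hat p\,n. \tag{5}$$

By (2) and (3), $\hat A$ lies in $[0,R]$, where $R=(\tau+1+DB)^2/2+D$.

**Lemma 4.** Every block policy satisfies $|\mathbb E\hat A-\mathbb EA|\le2$.

*Proof.* See Appendix D. ∎

### B. Simulation-Based Optimization

The remaining problem has $D$ decisions, at most $J+1$ actions per decision, and a cost in $[0,R]$. All three numbers are polynomial in $\Lambda$ and $\tau$. We apply sparse sampling [9] with

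$$n_0=\big\lceil(2D^2(J+1)R)^2\big\rceil.$$

**Algorithm 1.** Repeat the following steps.

1. Perform a sweep and start a new frame.
2. At each of the frame's $D$ epochs, call ESTIMATE on the frame's history. Take an action with the smallest estimate.
3. Wait until the horizon has passed and the network is empty.

For each action, ESTIMATE averages $n_0$ independent trials. At the last epoch, a trial applies the action, simulates the rest of the frame, and returns $\hat A$. At an earlier epoch, a trial applies the action, simulates the history up to the next epoch, and returns the smallest value of ESTIMATE there.

**Lemma 5.** Let $Q(x,a)$ be the optimal expected value of $\hat A$ after action $a$ at history $x$, and let $\hat Q(x,a)$ be its estimate. Then

$$\mathbb E\max_a|\hat Q(x,a)-Q(x,a)|\le\frac1{2D}.$$

Consequently, a frame of Algorithm 1 minimizes $\mathbb E\hat A$ over block policies to within $1$.

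*Proof.* Let $E_j$ be the supremum of the left side over histories with $j$ decisions remaining, and put $E_0=0$. Each estimate averages $n_0$ i.i.d. variables in $[0,R]$, whose mean is within $E_{j-1}$ of $Q(x,a)$. Therefore

$$E_j\le E_{j-1}+\frac{(J+1)R}{\sqrt{n_0}}\le E_{j-1}+\frac1{2D^2}.$$

This proves the first claim. The selected action exceeds $\min_aQ(x,a)$ by at most $1/D$ in conditional expectation. These excesses telescope over the $D$ epochs, proving the second claim. ∎

**Theorem 3.** Consider a network of Section II with a conditional sampler, and let $0<\varepsilon\le1/2$. Set $\tau=\lceil C(\Lambda/\varepsilon)^2\rceil$ for a sufficiently large absolute constant $C$. Given the two numbers $u$ and $\hat p$, Algorithm 1 achieves

$$\bar\Delta\le(1+\varepsilon)\Delta^*.$$

Each decision takes $\exp((\Lambda/\varepsilon)^{O(1)})$ simulations. In total it uses $\exp((\Lambda/\varepsilon)^{O(1)})\,M|\mathcal E|$ arithmetic operations and sampler calls.

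*Proof.* By Lemmas 4 and 5, each frame has expected cost at most $V+5$. Theorem 2 and Lemma 3 give $\bar\Delta\le\Delta^*+O(\tau^{-1/2})$. Theorem 1 gives $\Delta^*\ge1/(2000\Lambda)$, so the error is at most $\varepsilon\Delta^*$ for large $C$.

One call of ESTIMATE makes $O(((J+1)n_0)^D)$ simulations. Each evaluates (1) for at most $Db\le DM$ packets. ∎

The two numbers can be computed when the distributions are given explicitly.

**Corollary 1.** Suppose that all service times are independent, with finitely supported laws, and that these laws and the weights are given as lists of rational numbers. A randomized algorithm, with probability at least $2/3$, finds valid $u$ and $\hat p$ and estimates $\Delta^*$ to relative error $\varepsilon$. Its expected running time, and that of each later decision, is $\exp((\Lambda/\varepsilon)^{O(1)})$ times a fixed polynomial in the input size.

*Proof.* We need to estimate $\mathbb E\phi(G_n)$, where $n\le M$ and $0\le\phi(x)\le x^2$. Condition on the largest of the $nH$ service times being $z$. There are polynomially many values of $z$, and their probabilities can be computed exactly. We can sample under this condition by first choosing the first entry that equals $z$.

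Given $z$, we have $z\le G_n\le MHz$. Using $k$ samples for each $z$ therefore gives root mean square error at most $(MH)^2\sigma^2/\sqrt k$. Polynomially many samples determine first $u$ and then $\hat p$, with total failure probability at most $1/6$.

Finally, call ESTIMATE at the start of a frame and divide its smallest value by $\tau$. By Lemmas 4 and 5, Theorem 2 and Markov's inequality, the result is within $O(\tau^{-1/2})$ of $\Delta^*$ with probability at least $5/6$. ∎

## V. Source-Dependent Service Times

Theorem 2 uses the common service law when it releases a block before knowing which sources the reference policy will choose. This assumption cannot be dropped from Corollary 1 unless NP has randomized polynomial-time algorithms.

Let $s_k^m$ and $r_k^m$ be the release and delivery times of the $k$-th packet of source $m$, with $s_0^m=0$. Following [2], the average peak AoI is

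$$\sum_m w_m\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\mathbb E\big[r_k^m-s_{k-1}^m\big].$$

It is infinite if, with positive probability, some source is sampled only finitely often.

**Theorem 4.** Consider FCFS lines with unlimited buffers and equal weights. Let the input specify $M$, $H$, and a positive integer service time for every source at every stage. The following statements hold for both the minimum average AoI and the minimum average peak AoI.

1. Approximating the minimum within any constant factor is NP-hard.
2. For each fixed $\varepsilon\in(0,1)$, no polynomial-time algorithm approximates it within $2^{(\log(MH))^{1-\varepsilon}}$, unless NP has deterministic quasi-polynomial-time algorithms.

*Proof.* See Appendix E. ∎

## VI. Conclusions

For lossless FCFS networks with a common service law, full feedback and bounded $\Lambda$, average AoI can be optimized to any fixed accuracy. The work per decision is linear in the number of sources and in the size of the network. With source-dependent service times, deep lines make even constant-factor approximation NP-hard. We leave open whether the dependence on $\Lambda$ can be removed, and whether a similar scheme exists with preemption or with only end-to-end feedback.

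## Appendix

### A. Proof of Lemma 2

Take a policy $d$ with $\bar\Delta_d<\lambda$, and put $\delta=\lambda^2/\tau$.

**Step 1: Bounding the number of packets.** Run $d$ virtually. Skip a packet whenever the last retained sample of its source is less than $\delta$ old, and draw the skipped packet's service vector privately. Deletion delays no service, so Lemma 1 shows that this defines a causal policy $d'$.

Each skipped packet has an earlier retained packet from the same source, sampled less than $\delta$ before it and delivered no later. Hence $\bar\Delta_{d'}\le\lambda':=\lambda+\delta$. In any interval of length $\tau$, the policy $d'$ releases at most $N_0=\lfloor M(\tau/\delta+1)\rfloor$ packets.

**Step 2: Cutting into frames.** Let $v$ be the infimum of $\mathbb EA$ over frame policies with horizon $\tau$ and at most $N_0$ packets. Set $t_1=0$. Given $t_k$, take the packets that $d'$ releases in $[t_k,t_k+\tau)$. Replay them in an empty network with the same sources and service vectors, and with release times shifted by $-t_k$. Let $A_k$ and $\ell_k$ be the cost and length of this replay, and set $t_{k+1}=t_k+\ell_k$.

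Let $\mathcal F_k$ be generated by the private randomness and the full service vectors of the packets released before $t_k$. By induction, the number of these packets is a stopping time for the sequence of service vectors, and $t_k$ is $\mathcal F_k$-measurable. The later vectors are therefore i.i.d. given $\mathcal F_k$.

After the shift, services in the replay start no later than under $d'$. By Lemma 1, the replay is a causal frame policy conditionally on $\mathcal F_k$. Thus

$$\mathbb E[A_k\mid\mathcal F_k]\ge v. \tag{6}$$

On $[t_k,t_{k+1})$, the ages under $d'$ are at least the replay ages. Earlier packets have stamps before $t_k$. Replayed packets arrive no earlier under $d'$ than in the replay. Later packets cannot arrive before $t_{k+1}$, since deliveries are in order.

**Step 3: Averaging.** Let $n\le T/\tau+1$ be the number of frames starting before $T$. Each $A_k$ is at most $(\tau+G^{(k)})^2/2$, where $G^{(k)}$ has the law of $G_{N_0}$. These bounds are identically distributed and integrable, so $\mathbb E\max_{k\le T/\tau+1}A_k=o(T)$. This controls the frame that straddles $T$. Together with (6), it gives

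$$v\,\mathbb En\le\mathbb E\sum_{k\le n}A_k\le\lambda'T+o(T).$$

For any $\rho>0$, (3) gives $\ell_k\le\tau+\rho+A_k/(2\rho)$. Since $\sum_{k\le n}\ell_k\ge T$,

$$(\tau+\rho)\,\mathbb En\ge T\Big(1-\frac{\lambda'}{2\rho}\Big)-o(T).$$

Put $x=\sqrt{\lambda/\tau}\le1$ and $\rho=2\tau x$. Then $\lambda'/(2\rho)\le x/2$, and

$$v\le\lambda\tau\,\frac{(1+x^2)(1+2x)}{1-x/2}\le\lambda\tau(1+x^2)(1+2x)(1+x)\le\lambda\tau(1+11x).$$

A frame policy sufficiently close to the infimum proves the lemma. ∎

### B. Proof of Theorem 1

**Upper bound.** Repeat sweeps, waiting if necessary so that each cycle lasts at least $\sigma$. The cycle lengths satisfy $\mathbb EX_n^2\le2\sigma^2$. The area in cycle $n$ is at most $X_{n-1}X_n+X_n^2/2$, whose mean is at most $3\sigma^2$. At most $T/\sigma+1$ cycles start before $T$. Hence $\Delta^*\le3\sigma$.

**Lower bound.** Take any $\lambda>\Delta^*$ and rescale time so that $\lambda=1$. Lemma 2 with $\tau=100$ gives a frame policy with $\mathbb EA\le220$. By (3), $\|\ell\|_2\le100+\sqrt{440}<121$.

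Let $N$ be its number of packets, and put $k=\lceil M/(2\Lambda)\rceil$. If $N<k$, sources of total weight at least $1/2$ are never sampled, so $A\ge\tau^2/4$. Markov's inequality gives $\mathbb P(N<k)\le1/4$.

Run independent frames on consecutive portions of one i.i.d. sequence of service vectors. Let $\nu$ be the first frame with at least $k$ packets. The passage time of the packets in frame $j$ is at most its length $\ell_j$. By (2),

$$G_k\le\sum_{j\ge1}\ell_j\mathbf 1_{\nu\ge j}.$$

Since $\ell_j$ is independent of $\{\nu\ge j\}$, we obtain $\|G_k\|_2\le121\sum_{j\ge1}2^{-(j-1)}=242$. Applying (2) again gives

$$\sigma\le\lceil M/k\rceil\,\|G_k\|_2\le726\Lambda.$$

Restore the time unit and let $\lambda\downarrow\Delta^*$. ∎

### C. Proof of Theorem 2

Apply Lemma 2 with $\lambda=\Delta^*+\tau^{-1/2}$. We obtain a *reference* frame policy with horizon $\tau$, releasing $N\le(\tau^3+1)M$ packets, such that

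$$\mathbb EA\le\tau\Delta^*+O(\sqrt\tau),\qquad \|\ell\|_2=O(\tau). \tag{7}$$

The second bound follows from (3). We construct a block policy whose packet $i$ has the same service vector as reference packet $i$. Primes refer to the block policy.

**Step 1: The sampler.** Block $k$ consists of packets $i_k,\dots,i_k+b-1$, where $i_k=(k-1)b+1$. If the reference policy releases packet $i_k$, release the block at the unique epoch $t_k$ satisfying

$$s_{i_k}+(k-1)\gamma\le t_k<s_{i_k}+k\gamma. \tag{8}$$

There are at most $K$ blocks. Their epochs are strictly increasing and less than $\tau+1$.

This rule is causal. In the first $k$ blocks, each packet that the reference policy uses is released at most $k\gamma$ later than its reference counterpart. The same holds for its service starts. By Lemma 1, at time $t$ we can run the reference policy until time $t-k\gamma$, or until it releases packet $i_{k+1}$ if that happens first. This is exactly the information needed to determine $t_{k+1}$. It also reveals the sources of reference packets $1,\dots,i_{k+1}$.

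With $\zeta=K\gamma=1/\tau$, we also have

$$r_i'\le r_i+\zeta\qquad(i\le N). \tag{9}$$

**Step 2: The scheduler.** Let $n_c(i)$ and $n'_c(i)$ count the class-$c$ packets among the first $i$ packets of the two policies. When block $k$ is released,

$$\sum_c\big(n_c(i_k)-n'_c(i_k-1)\big)=1.$$

Give the block to a class whose term is positive. By induction, $n'_c(i)-n_c(i)\le b-1$ for all $c$ and $i\le N$. These differences sum to zero, so

$$|n'_c(i)-n_c(i)|\le J(b-1). \tag{10}$$

**Step 3: Comparing ages.** Fix $0<x\le t$. Let $W(x)$ be the total weight of sources for which the reference policy has delivered, by time $t$, a sample stamped at least $x$. Define $W'(x)$ in the same way for the block policy at time $t+\zeta$.

The indices $i\le N$ with $s_i\ge x$ and $r_i\le t$ form an interval $I$. By (9), the block policy has delivered all packets indexed by $I$ at time $t+\zeta$. By (8), all except at most the first $b-1$ of them have stamps at least $x$.

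By (10), the remaining subinterval contains at most $(2J+1)(b-1)$ fewer packets of each class than the reference policy has in $I$. Within a class, these packets follow the cyclic order. Their sources are therefore distinct until the whole class is covered. So, in each class, the block policy covers at most $(2J+1)(b-1)$ fewer sources.

Round each weight up to a multiple of $1/(M\tau^2)$. The rounded weights are constant within classes and are at most $2\Lambda/M$. Rounding changes the weight of any set by at most $\tau^{-2}$. By (4),

$$W'(x)\ge W(x)-\tau^{-2}-J(2J+1)(b-1)\frac{2\Lambda}{M}\ge W(x)-7\tau^{-2}.$$

Since $\Delta(t)=t-\int_0^tW(x)\,dx$, and similarly for the block policy,

$$\Delta'(t+\zeta)\le\Delta(t)+\zeta+7t/\tau^2.$$

Let $A''=\int_0^{\ell+\zeta}\Delta'(t)\,dt$, where ages continue to grow after the last delivery. Integrating and using (7) gives

$$\mathbb EA''\le\mathbb EA+\zeta^2/2+\zeta\,\mathbb E\ell+\frac{7\,\mathbb E\ell^2}{2\tau^2}=\mathbb EA+O(1).$$

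**Step 4: The last block.** The last block may contain packets that the reference policy never releases. Since $N$ is a stopping time, $G'=G(N+1,N+M)$ has the law of $G_M$. By (2), (9) and $b\le M$, the block frame has length $\ell'\le\ell+1+G'$.

By (3), the function $t\mapsto(2\int_0^t\Delta')^{1/2}$ is nondecreasing and 1-Lipschitz. Hence $\sqrt{2A'}\le\sqrt{2A''}+1+G'$. Taking $L^2$ norms yields

$$\sqrt{2\,\mathbb EA'}\le\sqrt{2\,\mathbb EA''}+2.$$

Therefore $V\le\tau\Delta^*+O(\sqrt\tau)$.

For the reverse inequality, Lemma 3 gives $(\tau+1)\Delta^*\le V+2\sqrt{2V}+3/2$. Since $V=O(\tau)$, the theorem follows. ∎

### D. Proof of Lemma 4

For $k\le D$, let $L_k$ be the passage time of the $k$-th block of $b$ service vectors, whether or not it is released. The $L_k$ are i.i.d. with $\mathbb EL_k^2\le1$. The event $\{n\ge k\}$ is independent of $L_k$. Thus

$$Z=\tfrac12\sum_{k\le n}L_k^2\mathbf 1_{L_k>B}$$

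has mean $p\,\mathbb En$.

Put $Y_k=\tau+1+\sum_{j\le D,\,j\ne k}L_j$. This variable is independent of $L_k$, and $\|Y_k\|_2\le y:=\tau+1+D$.

Suppose that a released block $k$ is long. By (2), $L_k\le\ell\le L_k+Y_k$. By (3) and the definition of $Z$,

$$\frac{L_k^2}{2}-L_kY_k\le A\le\frac{(L_k+Y_k)^2}{2},\qquad \frac{L_k^2}{2}\le Z\le\frac{L_k^2+Y_k^2}{2}.$$

If no released block is long, then $Z=0$. In all cases,

$$\big|A\,\mathbf 1_{\text{some released block is long}}-Z\big|\le\sum_{k\le D}\mathbf 1_{L_k>B}\big(L_kY_k+Y_k^2/2\big).$$

We have $\mathbb E[L_k\mathbf 1_{L_k>B}]\le1/B$ and $\mathbb P(L_k>B)\le1/B^2$. The right side therefore has mean at most $D(y/B+y^2/(2B^2))\le1$. Replacing $p$ by $\hat p$ changes the cost by at most $1$. ∎

### E. Proof of Theorem 4

Symbols introduced in this appendix are local to it.

A *shift game* over a finite abelian group $\Gamma$ has a set $X$ of variables and tests $\kappa=1,\dots,L$, with rational probabilities $\mu_\kappa$. Test $\kappa$ has a set $X_\kappa\subseteq X$ of members, with offsets $o(\kappa,x)\in\Gamma$. We require a uniformly chosen member of a random test to be uniform on $X$.

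Under a labeling $\varphi:X\to\Gamma$, member $x$ *shows* the value $\varphi(x)+o(\kappa,x)$. Let $N_\kappa(\varphi)$ be the number of distinct values shown. Let $\mathrm{val}$ be the maximum, over labelings, of the expected largest fraction of members showing a common value.

We use three published results.

- **2-to-1 games [13], [14].** An instance is a distribution on bipartite edges $(u,v)$, each carrying a 2-to-1 map $\pi:\Sigma\to\Sigma'$. An edge is satisfied if $\pi$ maps the label of $u$ to that of $v$. For every $\eta>0$, there are fixed alphabets for which it is NP-hard to distinguish optimum at least $1-\eta$ from optimum at most $\eta$. We may take $u$ to be uniform, by rounding edge weights and splitting vertices into copies of equal weight.
- **Noise stability [17, Theorem 4.4], with Gaussian hypercontractivity.** For $q\ge2$ and $0<\rho<1$, there are $d$ and $\theta>0$ with the following property. If $h:\mathbb Z_q^n\to[0,1]$ has mean $1/q$ and all its influences of degree at most $d$ are at most $\theta$, then $\mathrm{Stab}_\rho(h)\le2q^{-2/(1+\rho)}$.
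- **Parallel repetition [18, Corollary 1.3].** If a projection game has value at most $\delta$, its $r$-fold product has value at most $(4\delta)^{r/4}$.

**Step 1: Hard shift games.** We claim that for every $\delta>0$ there is $q$ for which the following two cases are NP-hard to distinguish over $\mathbb Z_q$:

- YES: some labeling has $\mathbb E N_\kappa\le3$.
- NO: $\mathrm{val}\le\delta$.

Choose an integer $k\ge3/\delta^2$. Put $\epsilon=1/(2k)$ and $\rho=(1-\epsilon)^2$. Choose $q$ with $2q^{1-2/(1+\rho)}\le1/k$, and take the corresponding $d$ and $\theta$. Start from a 2-to-1 game with

$$\eta\le\min\{\epsilon,\ \theta^2/(4dk)\}.$$

For each edge, fix an injection $\iota:\Sigma\to\Sigma'\times\{0,1\}$ whose first coordinate is $\pi$. Also fix $a_0\in\Sigma$. The variables are the triples $(i,u,\xi)$ with $i\in[k]$, $\xi\in\mathbb Z_q^\Sigma$ and $\xi(a_0)=0$.

A test draws $v$ and a uniform $y\in\mathbb Z_q^{\Sigma'\times\{0,1\}}$. Independently for each $i\in[k]$, it draws an edge $(u,v)$ given $v$. It forms $\xi$ from $y\circ\iota$ by resampling each coordinate uniformly with probability $\epsilon$. Its $i$-th member is $(i,u,\xi-\xi(a_0)\mathbf 1)$, with offset $\xi(a_0)$. The game has polynomial size and the required uniform marginal.

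In the YES case, give $(i,u,\xi)$ the value of $\xi$ at the label of $u$. Except with probability $\eta+\epsilon$, a member shows one of the two entries of $y$ indexed by the label of $v$. Hence $\mathbb EN_\kappa\le2+k(\eta+\epsilon)\le3$.

In the NO case, fix any labeling. Let $F_{i,u}(\xi)$ be the value shown when member $i$ is generated from $(u,\xi)$. The offsets ensure that $F_{i,u}(\xi+c\mathbf 1)=F_{i,u}(\xi)+c$. Thus $f_{i,u}=\mathbf 1_{F_{i,u}=0}$ has mean $1/q$. Define

$$h_{i,v}(y)=\mathbb E[f_{i,u}(y\circ\iota)\mid v],\qquad g_{i,v}=T_{1-\epsilon}h_{i,v},$$

where $T_{1-\epsilon}$ is the resampling operator. Given $(v,y)$, member $i$ shows $c$ with probability $g_{i,v}(y-c\mathbf 1)$. Distinct members $i,j$ therefore agree with probability

$$q\,\mathbb E_v\langle g_{i,v},g_{j,v}\rangle\le\max_l\,\mathbb E_v\big[q\,\mathrm{Stab}_\rho(h_{l,v})\big]. \tag{11}$$

Fix $l$. Call $v$ influential if $h_{l,v}$ has a coordinate with degree-$d$ influence above $\theta$. Label such a $v$ by the first component of that coordinate. By convexity, for at least a $\theta/2$ fraction of its edges, the corresponding coordinate of $f_{l,u}$ has degree-$d$ influence at least $\theta/2$.

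Each $f_{l,u}$ has at most $2d/\theta$ such coordinates. Labeling $u$ by a random one satisfies, in expectation, at least a $\theta^2/(4d)$ fraction of the edges at each influential $v$. Influential vertices thus have probability at most $4d\eta/\theta^2\le1/k$.

The bracket in (11) is always at most $1$, and is at most $1/k$ at other vertices. So (11) is at most $2/k$. Two independently chosen members agree with probability at most $3/k$. By Cauchy–Schwarz, $\mathrm{val}\le\sqrt{3/k}\le\delta$, proving the claim.

Now choose $\delta=12^{-12}/4$ and take the $r$-fold product. This is a shift game over $\Gamma=\mathbb Z_q^r$, with

$$\mathbb EN_\kappa\le3^r\ \text{ for some labeling in the YES case},\qquad \mathrm{val}\le12^{-3r}\ \text{ in the NO case}. \tag{12}$$

We also need a bound for partial labelings. Suppose that a fraction $\beta$ of $X$ is labeled, and that $N_\kappa$ counts only values shown by labeled members. If $\beta_\kappa$ is the labeled fraction of test $\kappa$, then $\mathrm{val}\ge\mathbb E[\beta_\kappa^2/N_\kappa]$, with $0/0=0$. Since $\mathbb E\beta_\kappa=\beta$, Cauchy–Schwarz gives

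$$\mathbb EN_\kappa\ge\beta^2/\mathrm{val}. \tag{13}$$

**Step 2: The line.** Put $Q=|\Gamma|$. Order $X$ arbitrarily, and order $\Gamma=\{0,\dots,q-1\}^r$ lexicographically. The sources are

$$(z,j,x,a)\in[L]\times[Q]\times X\times\Gamma.$$

The line consists of segments $0,1,\dots,L$, in that order. Stages within a segment have keys and appear in *decreasing* lexicographic order of their keys.

- Segment $0$ has one stage for each key $(z,j,x)$. Source $(z,j,x,a)$ needs time $1/Q$ there.
- Segment $\kappa\ge1$ has one stage for each key $(z,c,j,x)$, with $c\in\Gamma$ and $x\in X_\kappa$. If $x\in X_\kappa$, source $(z,j,x,a)$ needs time $\mu_\kappa$ at stage $(z,a+o(\kappa,x),j,x)$.

All other times are zero for now. The passage time of a packet sequence is the largest total time of a chain of services in which neither the packet position nor the stage decreases. Within one segment, the nonzero services of such a chain form a subsequence with nonincreasing keys.

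**Step 3: The YES case.** Take a labeling $\varphi$ as in (12). Order all sources lexicographically by $(z,a-\varphi(x),j,x)$.

For each of the $Q$ values of $a-\varphi(x)$, the keys in segment $0$ are strictly increasing. That segment contributes at most $1$ to any chain.

In segment $\kappa$, the second component of the key is

$$\big(a-\varphi(x)\big)+\big(\varphi(x)+o(\kappa,x)\big).$$

Split the packets according to the second summand and the set of coordinates in which the addition wraps around modulo $q$. This gives at most $2^rN_\kappa(\varphi)$ subsequences, each with strictly increasing keys. The segment contributes at most $2^r\mu_\kappa N_\kappa(\varphi)$. The passage time of all $M$ sources is therefore at most $1+6^r$.

**Step 4: The NO case.** Consider any sequence of $n$ packets, with repeated sources allowed, and let its passage time be $P$. We prove

$$(n/M)^2\le4\,\mathrm{val}\cdot P^3. \tag{14}$$

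A sequence whose longest nonincreasing subsequence has length $l$ splits into $l$ strictly increasing subsequences. To see this, group its terms by the length of the longest nonincreasing subsequence ending at each term.

In segment $0$, this length is at most $PQ$. There is thus a subsequence of at least $n/(PQ)$ packets that is strictly increasing in $(z,j,x)$. Keep only this subsequence.

For each $(z,j)$, its packets define a partial labeling $x\mapsto a$. There are $M/Q$ triples $(z,j,x)$, so the mean labeled fraction is at least $\beta=n/(PM)$. Let $N_\kappa(z,j)$ be the number of values that this labeling shows in test $\kappa$.

Among the packets with first coordinate $z$ and $x\in X_\kappa$, let $l_\kappa(z)$ be the length of a longest subsequence with nonincreasing segment-$\kappa$ keys. These packets split into $l_\kappa(z)$ subsequences with increasing keys. Along each, $c$ is nondecreasing. So is $j$, because the retained sequence is sorted by $(z,j,x)$. Each subsequence therefore contains at most $2Q$ distinct pairs $(c,j)$, and

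$$2Q\,l_\kappa(z)\ge\sum_jN_\kappa(z,j).$$

By (13) and convexity,

$$\sum_{z,\kappa}\mu_\kappa l_\kappa(z)\ge\frac{L\beta^2}{2\,\mathrm{val}}. \tag{15}$$

For an integer $e$, take in each segment $\kappa$ the longest chain with $z=\kappa+e$, whenever $\kappa+e\in[L]$. These chains concatenate, since the retained packets are sorted by $z$. Hence $\sum_\kappa\mu_\kappa l_\kappa(\kappa+e)\le P$.

Summing over the $2L-1$ relevant values of $e$ bounds the left side of (15) by $2LP$. This proves (14). By (12), every sequence of at least $M/2$ packets has passage time at least $12^r/3$.

**Step 5: From passage times to ages.** Round every service time up to a positive multiple of $1/(M+H)$. The NO bound remains valid. A chain through $M$ packets has fewer than $M+H$ services, so the YES passage time is at most $P_0=6^r+2$. Multiplying all times by $M+H$ makes them integers and preserves ratios, so we keep the present units.

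In the YES case, release all sources in the order of Step 3 every $P_0$ time units. All ages and all peaks are then at most $2P_0$.

In the NO case, suppose that a policy has average AoI below $\alpha$. At some time $t>2\alpha$ and on some sample path, the mean age is below $\alpha$. At least $M/2$ sources then have age at most $2\alpha$. Their latest packets were released and delivered within an interval of length $2\alpha$. Step 4 gives $\alpha\ge12^r/6$.

Suppose instead that a policy has average peak AoI below $\alpha$. For some large $N$ and on some sample path,

$$\frac1{MN}\sum_m\sum_{k\le N}\Big(\frac{s_N^m}{N}+r_k^m-s_k^m\Big)<\alpha.$$

At least $MN/2$ of these packets are therefore released in $[0,2\alpha N]$ and spend at most $2\alpha$ in the network. Some interval of length $2\alpha$ contains at least $M/2$ of their releases. Those packets have passage time at most $4\alpha$, so $\alpha\ge12^r/12$.

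For both metrics, the gap between the two cases is $\Omega(2^r)$. An original instance of size $s$ produces a line of size $s^{O(r)}$. Constant $r$ proves the first statement. Taking $r=\lceil(\log s)^c\rceil$ for a constant $c>1/\varepsilon$ proves the second. ∎
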